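# Bayesian Link Prediction under Deletion and Contraction: An Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A link prediction function is usually tested by hiding edges of a network and asking the function to find them. The best ranking in this test is the posterior ranking of the distribution that generated the network. One might expect every standard function to agree with the posterior of some distribution. We show that this is false. On directed graphs, no distribution confirms all the strict comparisons made by shortest path, by reliability, by the Katz score or by hitting time.

Our main result determines which functions can be posterior rankings on undirected networks with edge lengths. It applies to functions that score a single edge by its length, treat components separately, and depend continuously on the lengths, with deletion and contraction as limits. For such a function, three conditions are equivalent: (i) it is exactly a posterior ranking for every vertex set and list of edge lengths; (ii) it satisfies irrelevance, substitution and strict monotonicity axioms, and on every vertex set some distribution of unweighted graphs confirms its strict comparisons; (iii) up to a change of scale, it is a two-point function of the Tutte polynomial on the quadrant $x,y\ge1$. Effective resistance belongs to this family, and every other member with rational parameters is #P-hard to evaluate.

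## 1 Introduction

Link prediction functions score the pairs of vertices in a network in order to find edges that are missing or about to form. Many such functions are in use, and their relative performance changes from one data set to the next (Liben-Nowell and Kleinberg 2007). The usual explanation is that each function reflects its own assumptions about how networks arise.

Cohen and Zohar (2015) proposed to expose these assumptions axiomatically, as Altman and Tennenholtz (2005) had done for PageRank. They gave templates for properties concerning pair graphs, series composition, alternative routes and irrelevant edges, and used them to describe four functions. Their motivation was to match functions to domains. Their axioms, however, do not mention the process that generates the network. They leave open whether a function satisfying them is right for any domain at all.

Other work starts from the domain. Sarkar, Chakrabarti, and Moore (2011) and Shi and Meyer (2026) show that familiar scores estimate distances in particular latent space models. García-Pérez et al. (2019) identify the optimal ranking for models with independent edges, and Vallès-Català et al. (2017) study posterior prediction in block models. We ask the inverse question: which functions arise as the optimal ranking when the model may be arbitrary?

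This is an ordinal version of the compatibility problem for conditional distributions (Besag 1974), and it amounts to asking for an ordinal potential in the sense of Monderer and Shapley (1996). The answer involves the random-cluster model of Fortuin and Kasteleyn (1972). Its two-point functions and their series and parallel laws are classical (Sokal 2005, Section 4). Our contribution is their uniqueness. The classical uniqueness theorems for the Tutte polynomial assume a linear deletion–contraction recurrence (Oxley and Welsh 1979; Zaslavsky 1992). We assume no recurrence and no differentiability, and we relate scores to probabilities only through their order.

We prove two results.

- **A characterization.** We consider undirected functions satisfying three basic axioms, on single edges, components, and deletion and contraction. Up to a change of scale, those that are exactly posterior rankings on weighted networks form one explicit family, which we call the Tutte distances. Series and parallel laws follow as consequences. Conversely, if irrelevance, substitution and strict monotonicity are assumed, with no formulas specified, then agreement with a posterior on unweighted graphs already forces the same family.
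- **An impossibility result.** None of the four directed functions studied by Cohen and Zohar has all of its strict comparisons confirmed by a posterior, once there are 12 vertices. The same holds for the undirected Katz score with parameter below $1/3$, on sufficiently many vertices.

## 2 Formal Framework

**Networks.** A *network* $G=(V,E)$ is a finite undirected multigraph without loops, in which each edge $e$ has a length $\ell_e\in(0,\infty)$. For a pair $p$ of distinct vertices, $G+p_w$ is obtained by adding an edge of length $w$ on $p$. The network $G/uv$ is obtained by identifying $u$ with $v$ and discarding loops. Unweighted simple graphs are treated as networks with all lengths $1$.

**Link Prediction Functions.** A *link prediction function* assigns a score $f(G,u,v)=f(G,v,u)\in[0,\infty]$, which is invariant under isomorphism and is $0$ exactly when $u=v$. Lower scores indicate likelier links. We write $f(G,p)$ for the score of a pair $p$, and use the same notation for the ends of an edge.

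Let $\varphi$ be an increasing bijection of $[0,\infty]$, and let $\varphi G$ be $G$ with $\varphi$ applied to all lengths. The function $f'$ defined by $f'(\varphi G,p)=\varphi(f(G,p))$ is a *rescaling* of $f$.

**Function 2.1 (Tutte Distance).** Fix $a,b\ge0$, with the convention $0^0=1$. For $F\subseteq E$, let $c(F)$ be the number of components of $(V,F)$, and put
$$n(F)=|F|-|V|+c(F),\qquad \omega(F)=b^{n(F)}\prod_{e\notin F}\ell_e,\qquad Z(G)=\sum_F a^{c(F)-c(E)}\omega(F).$$
For distinct $u,v$ in the same component, define
$$Z_1=\sum_{F\text{ connects }u,v}a^{c(F)-c(E)}\omega(F),\qquad Z_0=\sum_{F\text{ does not}}a^{c(F)-c(E)-1}\omega(F),$$
and set $\rho_{a,b}(G,u,v)=Z_0/Z_1$. Pairs in different components have score $\infty$.

Both sums are positive. A maximal forest contributes to $Z_1$, and it contributes to $Z_0$ once an edge of its $u$–$v$ path is removed. We have $Z=Z_1+aZ_0$. With unit lengths, $Z$ is the Tutte polynomial $T_G(1+a,1+b)$.

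By Kirchhoff's formula, $\rho_{0,0}$ is effective resistance. For $a>0$, choose $F$ with probability proportional to its term in $Z$. Then $F$ connects $u$ and $v$ with probability $1/(1+a\rho_{a,b})$. For $b=0$, this $F$ is a random forest, and for $b>0$ it follows the random-cluster model with cluster weight $ab$. When $ab=1$, edges are present independently with probabilities $1/(1+a\ell_e)$, so we recover undirected reliability.

**Domains.** A *domain* on $V$ is a probability distribution $P$, with full support, on the simple graphs with vertex set $V$. Suppose that a graph is drawn from $P$, a uniformly random edge is hidden, and $H$ is observed. The posterior probability that the hidden edge lies on a nonadjacent pair $p$ is proportional to $P(H+p)$.

We say that $P$ *confirms* $f$ if, for all $H$ and all nonadjacent pairs $p,q$,
$$f(H,p)<f(H,q)\ \Longrightarrow\ P(H+p)>P(H+q).$$
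The function $f$ is *sound* if it is confirmed by some domain on every $V$. Strictness is essential, since under the uniform distribution every ranking is optimal. The definition applies to any score on unweighted graphs, directed or not, with the first inequality reversed if higher scores are better.

Soundness does not depend on hiding just one edge. Suppose each edge is hidden independently with probability $\theta\in(0,1)$, and let $Q$ be the law of the observed graph. The posterior probability of $p$ is $\frac{\theta}{1-\theta}Q(H+p)/Q(H)$, so this posterior agrees with the strict comparisons of $f$ exactly when $Q$ confirms $f$. Conversely, the linear map $P\mapsto Q$ is triangular and invertible. Let $Q_0$ be the image of the uniform distribution. If $P'$ confirms $f$, then so does $(1-\delta)Q_0+\delta P'$, which is the image of a domain for small $\delta>0$.

For weighted networks, fix $V$ and a list of lengths $w_1,\dots,w_m$. A *placement* assigns each of the $m$ edges to a pair of vertices. We call $f$ *exact* if, for every $V$ and every list, some distribution $P$ with full support on placements satisfies
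$$f(H,p)\le f(H,q)\iff P(H+p_{w_i})\ge P(H+q_{w_i})$$
for every $i$, every placement $H$ of the other edges, and all pairs $p,q$. In other words, $f$ gives the posterior ranking whichever edge is hidden.

**Moves.** A *move* replaces $H+p_w$ by $H+q_w$. It is *improving* if $f(H,q)<f(H,p)$, and *neutral* if the scores are equal. Since an improving move raises $P$, a sound function has no cycle of improving moves among unweighted simple graphs.

Similarly, an exact function has no cycle of improving and neutral moves that contains an improving move. Such a cycle might permute edges of equal length, but repeating it would raise $P$ forever on a finite set.

## 3 Link Prediction Axioms

**Basic Properties.** The first two properties fix the meaning of a length and of a component. They adapt the pair graph template of Cohen and Zohar and a weak form of their relevance template.

**Property 1. PAIR GRAPH (PG).** If $G$ consists of one edge $uv$ of length $w$, then $f(G,u,v)=w$.

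**Property 2. COMPONENTS (COMP).** The score is $\infty$ exactly when $u,v$ lie in different components. Otherwise it depends only on their component.

The next property says that a very long edge is almost absent, and that the ends of a very short edge act almost as one vertex.

**Property 3. DELETION AND CONTRACTION (DC).** The score is continuous in the vector of lengths. If one length $\ell_e$ varies, then $f(G,u,v)$ tends to $f(G-e,u,v)$ as $\ell_e\to\infty$, and to $f(G/e,u,v)$ as $\ell_e\to0$.

We call $f$ *regular* if it satisfies Properties 1–3.

**Composition.** The next property is the simple-path instance of the relevance template. The one after it allows series and parallel parts to be reduced wherever they occur, without prescribing a formula.

**Property 4. RELEVANCE (REL).** Deleting edges that lie on no simple $u$–$v$ path does not change $f(G,u,v)$.

**Property 5. SUBSTITUTION (SUB).** Let $G$ be the union of edge-disjoint networks $K$ and $N$ that share exactly two vertices $s,t$. Suppose that $N$ is connected and $u,v\in K$. Then replacing $N$ by one edge $st$ of length $f(N,s,t)$ does not change $f(G,u,v)$.

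Write $S(x,y)$ for the score of the ends of a two-edge path with lengths $x,y$. Write $x\|y$ for the score of the ends of two parallel edges with these lengths. Both operations are symmetric. In formulas, $\|$ binds more tightly than $+$.

**Property 6. MONOTONICITY (MON).** Both $S(x,y)$ and $x\|y$ are strictly increasing in each argument.

We call $f$ *compositional* if it satisfies Properties 4–6.

## 4 Characterizing Bayesian Link Prediction Functions

**Theorem 4.1.** *For a regular link prediction function $f$, the following are equivalent.*

1. *$f$ is exact.*
2. *$f$ is compositional and sound.*
3. *$f$ is a rescaling of $\rho_{a,b}$ for some $a,b\ge0$.*

When $ab$ is an integer at least $2$, there is a familiar confirming domain. Label the vertices with $ab$ communities and fix $\tau>0$. Weight a labeled graph by a factor $\tau(1+b)$ for each edge inside a community and $\tau$ for each other edge. Given the labels, this is a planted partition model. By the Fortuin–Kasteleyn expansion, the total weight of $G$ is $\tau^{|E|}\sum_F(ab)^{c(F)}b^{|F|}$. Adding an edge on $p$ multiplies this weight by
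$$\tau\Big(1+\frac1a+\frac{ab-1}{a\,(1+a\rho_{a,b}(G,p))}\Big),$$
which is strictly decreasing in the score.

Neither MON nor the contraction limit can be dropped. Undirected shortest path distance satisfies every property except MON. It is sound, because an improving move lexicographically increases the vector that counts cycles of lengths $3,4,\dots$.

For the contraction limit, consider the reciprocal of $\sum_\pi\prod_{e\in\pi}\ell_e^{-1}$, summed over simple $u$–$v$ paths. It satisfies every other requirement. It is exact, as one sees by ordering placements by the analogous sum over cycles. It is not a rescaled Tutte distance, since $S(x,y)=xy$ can be smaller than $x$.

**Corollary 4.2.** *Fix rational $a,b\ge0$. On networks with rational lengths, $\rho_{a,b}$ is computable in polynomial time if $a=b=0$, and is #P-hard otherwise.*

**Theorem 4.3.** *(a) Let $f$ be a score on unweighted directed graphs with the following properties.*

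- *If $v$ is reachable from $u$, then $f(G,u,v)$ depends only on the part of $G$ reachable from $u$.*
- *The ends of a four-edge path are strictly preferred to the ends of a five-edge path $v_0\cdots v_5$, and this preference is strictly reversed when the edge $(v_1,v_5)$ is added to the longer path.*

*Then no domain on 12 or more vertices confirms $f$. This applies to shortest path, hitting time, the Katz score with parameter $\beta\in(0,1)$, and reliability with edge survival probability $\beta\in(0,1)$ and no vertex failures.*

*(b) The undirected Katz score is not sound for any $\beta\in(0,1/3)$.*

The proof of Theorem 4.1 has five parts. We first verify the properties of the Tutte distances. Next, we show that conditions 1 and 2 lead to the same ordinal constraints. We convert these constraints into a numerical conservation law, and solve that law on networks with two vertices. Finally, an induction determines the score on every network.

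### 4.1 The Tutte distances satisfy the properties

Rescaling preserves Properties 1–6 and exactness, so we consider $\rho=\rho_{a,b}$. PG is immediate, and MON follows from
$$S(x,y)=x+y+axy,\qquad x\|y=\frac{xy}{x+y+b}.$$
The exponents $c(F)-c(E)$ and $n(F)$ are additive over blocks. Blocks with no edge on a simple $u$–$v$ path therefore contribute a common factor to $Z_0$ and $Z_1$. This gives COMP and REL.

For SUB, sum first over the edges of $F$ in $N$. The choices that connect $s,t$ act as a present edge $st$, with total weight $Z_1(N)$. The other choices act as an absent edge, with total weight $Z_0(N)$. Dividing by $Z_1(N)$ gives the substitution.

For DC, suppose first that $e$ is not a bridge. Then
$$Z_i(G)=\ell_eZ_i(G-e)+Z_i(G/e).$$
Here we retain the loops of $G/e$, which multiply both sums by the same positive factor. If $e=uv$, we read $Z_0(G/e)=0$ and $Z_1(G/e)=Z(G/e)$. If $e$ is a bridge separating $u,v$, then $Z_1(G)=Z_1(G/e)$ and $Z_0(G)=\ell_eZ(G-e)+Z_0(G/e)$. Deleting or contracting any other bridge has no effect. The limits follow in each case.

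If $z=\rho(H,p)$ is finite, then $Z(H+p_w)=wZ+bZ_1+Z_0$, with the sums on the right taken in $H$. Hence
$$\frac{Z(H+p_w)}{Z(H)}=w+\frac{b+z}{1+az}=(1+aw)\,\frac{b+S(w,z)}{1+aS(w,z)}.\tag{1}$$
If $p$ joins two components, the ratio is $1+aw$.

For $ab\ne1$, order networks first by their number of components and then by $(ab-1)Z$. By (1), $H+p_w$ is higher in this order exactly when $\rho(H,p)$ is lower.

For $ab=1$, order networks by the expected number of components of the random set $F$. Adding $p_w$ lowers this expectation by $(1-R)/(1+aw)$, where $R=1/(1+a\rho(H,p))$. The same conclusion follows.

In both cases, let $P$ be a positive, strictly increasing function of the order. This proves exactness. Restricting the order to simple graphs with any common edge length proves soundness of every rescaling. Thus condition 3 implies conditions 1 and 2.

### 4.2 Ordinal constraints

A *tour* is a sequence of edge additions and deletions that returns a network to its initial state. A step has *type* $(w,z)$ if its edge has length $w$ and its pair has score $z$ in the network without that edge. The *value* of the step is $w+z$.

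A *square* is a tour that starts from a connected network $H$, adds $p_w$, adds $q_{w'}$, deletes $p_w$, and deletes $q_{w'}$. We allow $p=q$. The values of its additions are its *entries*, and those of its deletions are its *exits*:
$$\text{entries: } w+f(H,p),\ \ w'+f(H+p_w,q);\qquad \text{exits: } w+f(H+q_{w'},p),\ \ w'+f(H,q).$$
Interchanging the two edges interchanges entries and exits. Families of tours may contain repetitions.

**Lemma 4.4.** *Let $f$ be regular, and either exact or both compositional and sound. After rescaling, $S(x,y)=x+y$ and the following hold.*

- **(A)** *If $G$ is connected and $e=st$ is a bridge of length $w$ separating $u,v$, then $f(G,u,v)=w+f((G-e)/uv,s,t)$.*
- **(B)** *$x\|y<x$ for all $x,y$.*
- **(C)** *No nonempty finite family of squares has a bijection from entries to exits in which every entry is strictly smaller than its exit.*

Both cases use Aczél's theorem: a continuous associative operation $S$ on a real interval, strictly increasing in each argument, satisfies $\varphi(S(x,y))=\varphi(x)+\varphi(y)$ for some continuous strictly increasing real function $\varphi$ (Aczél 1966). In our setting, DC gives $S(x,y)\to x$ as $y\to0$. Hence $\varphi(0+)=0$, so $\varphi$ is a bijection of $(0,\infty)$ and provides the rescaling.

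Both cases also use the following *parking construction*. Take finitely many tours on disjoint networks, with each addition matched to a deletion of the same length. For each matched couple, create a separate network with a marked pair, called its parking place. Run the tours one after another. At a deletion, move the edge to its couple's parking place. At an addition, fetch the edge from there. Initially, a parking place is occupied exactly when its addition precedes its deletion. The result is a cycle of moves, and by COMP the separate networks do not affect each other's scores.

*Proof when $f$ is exact.* Consider the free abelian group on symbols $[w,z]$, one for each type. The sum of a tour is the sum of its additions minus the sum of its deletions. Write $\equiv$ for congruence modulo the subgroup generated by these sums. Since tours can be reversed, every element of this subgroup is the sum of a family of tours. Put $\langle w,z\rangle=[w,z]-[w,\infty]$. We claim that
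$$\sum_i\big(\langle w_i,z_i\rangle-\langle w_i,z_i'\rangle\big)\equiv0\ \text{ and all }z_i\le z_i'\quad\Longrightarrow\quad\text{all }z_i=z_i'.\tag{2}$$

Take a family of tours whose sum is the expression on the left. For each $w$ and $t$, it has at least as many additions as deletions with length $w$ and score at most $t$, with equality at $t=\infty$. Match the steps of each length in order of score. Each addition then has score at most that of its deletion. If some $z_i<z_i'$, at least one of these inequalities is strict.

As a parking place, use two vertices joined by an edge whose length is the score of the deletion, or by no edge if that score is $\infty$. All moves in the resulting cycle are neutral or improving, and one is improving. This contradicts exactness and proves (2).

Now let $e,e'$ be edges of $K$, with lengths $w,w'$. Suppose that $K-e$ and $K-e'$ are connected but $K-e-e'$ is not. The tour that adds $e'$, adds $e$, deletes $e'$ and deletes $e$ gives
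$$\langle w,f(K-e,e)\rangle\equiv\langle w',f(K-e',e')\rangle.\tag{3}$$
For two parallel edges and for a triangle, this reads
$$\langle w,z\rangle\equiv\langle z,w\rangle,\qquad\langle x,S(y,z)\rangle\equiv\langle z,S(x,y)\rangle.\tag{4}$$

In particular, $\langle1,S(x,y)\rangle\equiv\langle S(y,1),x\rangle$. If $x<x'$ but $S(x',y)\le S(x,y)$, subtracting the congruences for $x$ and $x'$ contradicts (2). So $S$ is strictly increasing. By DC, $S(\cdot,d)$ maps $(0,\infty)$ onto $(d,\infty)$.

Next, for finite $z,z'$,
$$\langle w,z\rangle\equiv\langle w',z'\rangle\quad\Longrightarrow\quad S(w,z)=S(w',z').\tag{5}$$
To see this, take $d<\min(z,z')$ and write $z=S(z_d,d)$ and $z'=S(z'_d,d)$. By (4), $\langle d,S(w,z_d)\rangle\equiv\langle d,S(w',z_d')\rangle$, so (2) gives $S(w,z_d)=S(w',z'_d)$. Now $z_d<z$, and for each $t<z$ we have $S(t,d)<z$ when $d$ is small. Thus $z_d\to z$ as $d\to0$, and likewise $z'_d\to z'$. This proves (5).

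By (4) and (5), $S$ is associative. Rescale so that $S$ is addition.

For (A), apply (3) and (5) to $K=G+(uv)_d$, with $e'$ the new edge. This gives $d+f(G,u,v)=w+f(K-e,s,t)$. Let $d\to0$.

For (B), take the square that adds edges of lengths $y$ and $z$ parallel to a single edge of length $x$. It gives
$$\big(\langle y,x\|z\rangle-\langle y,x\rangle\big)+\big(\langle z,x\rangle-\langle z,x\|y\rangle\big)\equiv0.$$
By DC, $x\|z<x$ for small $z$. Then (2) excludes $x\le x\|y$.

For (C), choose $d$ smaller than all scores in the family. By (4), $\langle w,z\rangle\equiv\langle d,w+z-d\rangle$. Hence the sum of $\langle d,L-d\rangle$ over entries $L$ is congruent to the same sum over exits. Now apply (2). ∎

*Proof when $f$ is compositional and sound.* Applying SUB to a three-edge path shows that $S$ is associative. By MON we can rescale so that $S$ is addition. Soundness now concerns simple graphs whose edges have some common length $\lambda$. We call these graphs *plain*.

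Statement (B) follows from MON and the deletion limit. For (A), let the components of $G-e$ be $G_1\ni u,s$ and $G_2\ni t,v$. Put $x=f(G_1,u,s)$ and $y=f(G_2,t,v)$. Replace each component by one edge using SUB, or discard it using REL and COMP if its two marked vertices coincide. The two scores in (A) become $x+w+y$ and $x+y$.

For (C), we simulate weighted edges by plain graphs. Let $B_j$ consist of $j$ two-edge plain paths in parallel, and let $\varepsilon_j$ be the score of its terminals. Then $\varepsilon_{j+1}=\varepsilon_j\|(2\lambda)$. By (B) and continuity, $\varepsilon_j$ decreases to $0$. A *chain* of $m$ copies of $B_j$ in series is plain, has nonadjacent terminals, and has score $m\varepsilon_j$. The scores of chains are therefore dense in $(0,\infty)$.

Suppose a family violates (C). Its strict inequalities survive small changes of the lengths. We may therefore assume that, for one $\varepsilon=\varepsilon_j$, every length in the family is $m\varepsilon$ with an integer $m\ge2$.

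In each square, replace the edges of $H$ by chains of the corresponding scores. For the edge $p_w$, with $p=uv$, attach at $u$ a new chain of score $w-\varepsilon$. At its far end, attach $j$ new leaves $r_1,\dots,r_j$. Do the same for $q_{w'}$.

Simulate the addition of $p_w$ by adding $r_1v,\dots,r_jv$ in this order, and its deletion by removing them in reverse order. When none of these edges is present, the attached part does not affect the other scores, by REL. When all are present, it acts as $p_w$, by SUB.

If the simulated step has value $L$, then REL and SUB show that the step at $r_iv$ has score
$$\gamma_1(L)=\lambda+L-\varepsilon,\qquad \gamma_i(L)=\lambda+(L-\varepsilon)\|\varepsilon_{i-1}\quad(i>1).$$
Each $\gamma_i$ is strictly increasing. For each matched entry $L$ and exit $L'>L$, match their $i$th simulating steps. As their parking place, use a chain whose score lies strictly between $\gamma_i(L)$ and $\gamma_i(L')$. We obtain a cycle of improving moves among plain graphs, contrary to soundness. ∎

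### 4.3 A conservation law

From now on, $f$ is regular and satisfies the conclusions of Lemma 4.4. The next argument follows the tradition of deriving additive scales from cancellation conditions (Scott 1964). Feinberg and Lavine (1983) use the Hahn–Banach theorem in a similar way to construct temperature from cyclic processes.

**Lemma 4.5.** *There is a continuous, strictly increasing $h:(0,\infty)\to\mathbb R$ whose sum over the entries of any square equals its sum over the exits.*

*Proof.* Consider the square that adds edges of lengths $y,z$ parallel to a single edge of length $x$. By (B), it determines two nonempty intervals
$$I=[\,z+x\|y,\ z+x),\qquad I'=[\,y+x\|z,\ y+x).$$
The interval $I$ runs from an entry to an exit, while $I'$ runs from an exit to an entry. These squares have the following property.

**(T)** For every $\mu>0$ and every nonempty open interval $J\subseteq(0,\infty)$, some such square has $\mu$ in the interior of $I$ and the closure of $I'$ inside $J$.

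Indeed, choose $y\in J$, then $x<\mu$ with $y+x\in J$, and then $z$ strictly between $\mu-x$ and $\mu-x\|y$.

We first strengthen (C): no family has a bijection with every entry at most its exit and at least one inequality strict. Suppose otherwise. Write couples as (entry, exit), let $(s,t)$ be a strict couple, and let $\mu_1,\dots,\mu_r$ be the values of the tied couples. Choose disjoint open intervals $J_1<\dots<J_r$ inside $(s,t)$.

Add the squares that (T) provides for $\mu_i$ and $J_i$, with intervals $I_i=[\alpha_i,\beta_i)$ and $I_i'=[\alpha_i',\beta_i')$. Replace the $i$th tie by the couples $(\alpha_i,\mu_i)$ and $(\mu_i,\beta_i)$. Replace $(s,t)$ by
$$(s,\alpha_1'),\ (\beta_1',\alpha_2'),\ \dots,\ (\beta_r',t).$$
All couples are now strict, contradicting (C).

Let $X$ be the rational span of the indicators $1_{[s,t)}$, for $0<s<t<\infty$. To a square, associate the function in $X$ whose value at $t$ is the number of entries at most $t$ minus the number of exits at most $t$. For the squares in (T), this function is $1_I-1_{I'}$. Let $W$ be the rational span of the functions of all squares.

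The space $W$ contains no nonzero nonnegative function. Otherwise, after clearing denominators and reversing squares as needed, that function would be the sum over a family of squares. Matching its entries and exits in increasing order would contradict the strengthened form of (C).

For $\psi\in X$, define
$$N(\psi)=\inf\{r\in\mathbb Q:\ \psi\le r\,1_{[1,2)}+\chi\text{ for some }\chi\in W\}.$$
The set is nonempty, because (T) and compactness cover the support of $\psi$ by finitely many intervals $I$ with $I'\subset(1,2)$. If $r$ is admissible for $\psi$ and $r'$ for $-\psi$, then $r+r'\ge0$ by the preceding paragraph. So $N$ is finite and sublinear.

The Hahn–Banach theorem, whose proof works over $\mathbb Q$, gives a $\mathbb Q$-linear map $\Lambda:X\to\mathbb R$ with $\Lambda\le N$. This inequality implies that $\Lambda$ vanishes on $W$, is nonnegative on nonnegative functions, and satisfies $\Lambda(1_{[1,2)})=1$.

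Define $h$ by $h(1)=0$ and $h(t)-h(s)=\Lambda(1_{[s,t)})$. Then $h$ is nondecreasing, nonconstant, and balances every square. By (T), each $\mu$ has a neighborhood on which $h$ increases by no more than it does on $J$. If $h$ were constant on some $J$, it would be locally constant everywhere, which is impossible. Thus $h$ is strictly increasing. Taking $J$ to be a small interval around a continuity point of $h$ shows that $h$ is continuous at every $\mu$. ∎

### 4.4 Solving the conservation law

For $a\ge0$, put $Y(x)=(e^{ax}-1)/a$, read as $x$ when $a=0$.

**Lemma 4.6.** *There are $a,b\ge0$ and $\kappa>0$ such that $h'(x)=\kappa/(b+Y(x))$ for all $x>0$.*

*Proof.* The squares on two vertices give
$$h(x+y)+h(z+x\|y)=h(x+z)+h(y+x\|z).\tag{6}$$
By DC and (B), the map $z\mapsto x\|z$ has range $(0,x)$, with limits $0$ and $x$ at the two ends. Letting $z\to0$ in (6) gives
$$h(x\|y)=h(x)+h(y)-h(x+y).\tag{7}$$

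*Step 1: $h$ is concave.* By (7),
$$h(x\|y)-h(x\|(y+d))=h(y+x+d)-h(y+x)-h(y+d)+h(y),\tag{8}$$
and the right side is symmetric in $x,d$. Suppose that $x\|y=x\|(y+d)$. By this symmetry, $d\|y=d\|(y+x)$.

Apply (6) to the triples $(d,y,z)$ and $(d,y+x,z)$, and subtract. With $t=y+d\|z$, we get
$$h(t+x)-h(t)=h(y+d+x)-h(y+d).$$
As $z$ varies, $t$ covers $(y,y+d)$. By (7), $x\|t$ is constant on $[y,y+d]$.

Thus the level sets of the continuous map $y\mapsto x\|y$ are intervals, so the map is monotone. Its limits show that it is nondecreasing. Hence (8) is never positive. Taking $d=x$ shows that $h$ is midpoint concave, and therefore concave.

*Step 2: a limit at infinity.* Let $k$ be the left derivative of $h$. It is positive, nonincreasing and left-continuous. Put $\delta_y(t)=k(y)-k(y+t)$.

The chain rule holds for left derivatives when the inner function is nondecreasing. By (7), the left derivative of $x\|y$ in $y$ is $\delta_y(x)/k(x\|y)$. Differentiating (6) from the left in $y$ then gives
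$$\delta_y(x\|z)=\delta_y(x)\left(1-\frac{k(z+x\|y)}{k(x\|y)}\right).\tag{9}$$

Suppose $k$ is constant on an interval $[s,t]$, with $s<t$. For any $y<s$, take $x=t-y$ and choose $z$ with $y+x\|z=s$. Then $\delta_y(x\|z)=\delta_y(x)$, and (9) forces $\delta_y(x)=0$. So $k$ is constant on $(0,t]$. It cannot be constant everywhere, since (7) would then make $x\|y$ constant. Hence $k$ is strictly decreasing beyond some point $t_0$.

Let $y\to\infty$ in (9). Since $x\|y$ increases to $x$, left continuity gives
$$\lim_{y\to\infty}\frac{\delta_y(x\|z)}{\delta_y(x)}=1-\frac{k(x+z)}{k(x)}.\tag{10}$$
Thus, for all $t<x$, the ratio $\delta_y(t)/\delta_y(x)$ has a limit below $1$, and this limit is positive if $x>t_0$. Comparing both $t$ and $1$ with a large $x$, we see that
$$D(t)=\lim_{y\to\infty}\delta_y(t)/\delta_y(1)$$
exists in $(0,\infty)$. It is strictly increasing, because the limits in (10) are below $1$.

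We identify $D$ by a standard argument from regular variation (de Haan 1970). The identity $\delta_y(s+t)=\delta_y(s)+\delta_{y+s}(t)$ yields
$$D(s+t)=D(s)+M(s)D(t),\qquad M(s)=\lim_{y\to\infty}\frac{\delta_{y+s}(1)}{\delta_y(1)}=D(s+1)-D(s)>0.$$
By its definition, $M(s+t)=M(s)M(t)$. Symmetry of $D(s+t)$ shows that $1-M$ is a constant multiple of $D$, so $M$ is monotone. Hence $M(s)=e^{-as}$ for some real $a$.

The series $\sum_{n\ge1}\delta_n(1)$ converges, so the ratio test gives $a\ge0$. If $a>0$, then $D$ is proportional to $1-e^{-at}$. If $a=0$, then $D$ is additive and monotone, hence linear. After multiplying by a constant, we may take $D(t)=(1-e^{-at})/a$, read as $t$ when $a=0$.

*Step 3: a linear equation.* Put $U=1/k$. Equation (10) says that
$$D(x\|z)=D(x)\left(1-\frac{U(x)}{U(x+z)}\right).$$
The left side is symmetric in $x,z$. Therefore
$$U(x+z)\big(D(x)-D(z)\big)=D(x)U(x)-D(z)U(z).$$
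Sum this identity over the three cyclic permutations of $x,y,z$. The right sides cancel. On the left, use
$$D(x)-D(z)=e^{-a(x+y+z)}\big(Y(x+y)-Y(y+z)\big).$$
With $t_1=y+z$, $t_2=z+x$ and $t_3=x+y$, the result is
$$U(t_1)\big(Y(t_2)-Y(t_3)\big)+U(t_2)\big(Y(t_3)-Y(t_1)\big)+U(t_3)\big(Y(t_1)-Y(t_2)\big)=0.$$
So the three points $(Y(t_i),U(t_i))$ are collinear.

Any three numbers in an interval $(t,2t)$ arise as $t_1,t_2,t_3$. Hence $U$ is an affine function of $Y$ on each such interval, and therefore on $(0,\infty)$. Its slope is positive, since $U$ is nondecreasing and nonconstant. Its intercept is nonnegative, since $U>0$ and $Y(0+)=0$. Thus $k=\kappa/(b+Y)$ with $\kappa>0$ and $b\ge0$. A concave function is an integral of its left derivative, so the lemma follows. ∎

### 4.5 Completing the characterization

Take $a,b$ from Lemma 4.6. Define a rescaling $g$ of $\rho_{a,b}$ by
$$Y(g(G,p))=\rho_{a,b}(YG,p).$$
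Since $Y(x+y)=Y(x)+Y(y)+aY(x)Y(y)$, the series operation of $g$ is addition. As $g$ is regular and compositional, the second proof of Lemma 4.4 shows that it satisfies (A).

The function $h$ also balances the squares of $g$. To see this, multiply (1) around a square. The factors depending only on the edge lengths cancel, so $\log\frac{b+Y}{1+aY}$ balances the square. Its derivative is $(1-ab)/(b+Y)$. For $ab\ne1$, it follows that $\int_1^x dt/(b+Y(t))$ balances the square. The case $ab=1$ follows by continuity in $b$.

We prove $f=g$ by induction on the number of edges. By COMP, we may assume that $G$ is connected and $u\ne v$. Choose an edge $e=st$, of length $w$, on a simple $u$–$v$ path, and put $H=G-e$.

If $e$ is a bridge, it separates $u$ from $v$, and (A) gives the induction step. Otherwise, consider the square on $H$ that adds $e$ and $(uv)_d$. Letting $d\to0$ in its conservation law gives
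$$h(f(G,u,v))=h(f(H,u,v))+h\big(w+f(H/uv,s,t)\big)-h\big(w+f(H,s,t)\big).$$
The same identity holds for $g$. All networks on the right have fewer edges than $G$, and $h$ is injective. Hence $f(G,u,v)=g(G,u,v)$.

Each of conditions 1 and 2 therefore implies condition 3. This completes the proof of Theorem 4.1. ∎

### 4.6 Hardness and impossibility

*Proof of Corollary 4.2.* Effective resistance is computed by solving a linear system.

Suppose that $ab\ne1$ and $(a,b)\ne(0,0)$. With unit lengths, a spanning tree of a connected graph has $Z=(1+a)^{|V|-1}$. Adding the remaining edges one at a time and using (1) computes $T_G(1+a,1+b)$ from values of $\rho_{a,b}$. Evaluating the Tutte polynomial at a fixed rational point with $x,y\ge1$ is #P-hard unless $(x-1)(y-1)=1$ or $x=y=1$ (Jaeger, Vertigan, and Welsh 1990).

If $ab=1$, giving all edges length $1/a$ yields two-terminal reliability with survival probability $1/2$. This is also #P-hard (Valiant 1979). ∎

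*Proof of Theorem 4.3.* Orient the scores so that lower is better. Suppose that
$$f(H,p)<f(H,q)\qquad\text{and}\qquad f(H+p,q)<f(H+q,p),\tag{11}$$
and that these four scores are unaffected by other components. On two disjoint copies of $H$, both of the following moves are improving:
$$(H+p,\ H+p+q)\ \to\ (H+p+q,\ H+q)\ \to\ (H+p+q,\ H+p).$$
Repeating them with the copies interchanged closes a cycle. So no domain on these vertices, or on a larger set, confirms $f$.

(a) Let $H$ be the directed path $v_0\cdots v_5$, with $p=(v_1,v_5)$ and $q=(v_0,v_5)$. Since $v_0$ is unreachable from $v_1$, both $f(H,p)$ and $f(H+q,p)$ equal the score of a four-edge path. The second hypothesis now gives (11).

The four named functions satisfy the first hypothesis by definition. The table verifies the second. Higher scores are better in its last two rows.

| Function | Five edges with shortcut | Four edges | Five edges |
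|---|---|---|---|
| Shortest path | $2$ | $4$ | $5$ |
| Hitting time | $7/2$ | $4$ | $5$ |
| Katz | $\beta^2+\beta^5$ | $\beta^4$ | $\beta^5$ |
| Reliability | $\beta^2+\beta^5-\beta^6$ | $\beta^4$ | $\beta^5$ |

(b) The Katz score sums $\beta^{\text{length}}$ over all walks between the two vertices. Let $H$ be a long undirected path with ends $s,t$, and let $r$ be the neighbor of $t$. Put $p=sr$ and $q=st$. Then $\mathrm{katz}(H,q)=\beta\,\mathrm{katz}(H,p)$, so $p$ is preferred in $H$.

All graphs in the construction have maximum degree at most $3$, so their Katz series converge uniformly. As the path grows, its long segment from $s$ to $r$ can therefore be replaced, in the limit, by two infinite rays attached at $s$ and $r$. Let $1-\alpha>0$ be the total weight of the excursions into one ray.

In $H+p$, the vertices $s,r,t$ form a path in this order. In $H+q$, the order is $s,t,r$. The limiting scores are corner entries of the inverses of $3\times3$ tridiagonal matrices, with off-diagonal entries $-\beta$ and respective diagonals $(\alpha,\alpha,1)$ and $(\alpha,1,\alpha)$. Thus
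$$\mathrm{katz}(H+p,q)\to\frac{\beta^2}{\alpha^2-\beta^2(1+\alpha)},\qquad \mathrm{katz}(H+q,p)\to\frac{\beta^2}{\alpha^2-2\alpha\beta^2}.$$
Both limits are finite and positive. The first is larger, because $\alpha<1$. Hence (11) holds for the negated Katz score when the path is long enough. ∎

## 5 Conclusions and Future Work

Requiring a link prediction function to be a posterior ranking is a strong restriction, even when the distribution may be arbitrary. Among regular functions, exactness forces the substitution law and determines the function up to rescaling and the parameters $a,b$. Among regular compositional functions, soundness on unweighted graphs has the same effect. The resulting family contains effective resistance, reliability, and posterior rankings for planted communities.

Our negative results concern agreement on all graphs, and do not prevent a function from performing well on average. A quantitative theory of approximate agreement remains to be developed. It would also be useful to classify sound functions that are not regular. Common neighbors is one example, as it is confirmed by any domain whose probabilities strictly increase with the number of triangles. Finally, Theorem 4.3 leaves open which axioms should replace path relevance in a characterization for directed networks.
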